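# A square-root law for quickest and energy-constrained paths in networks with randomly perturbed capacities

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The arc capacities are independent and $\phi$-smooth. All other data are arbitrary and fixed beforehand.
- About $\sqrt{m\phi}$ path computations, instead of $m$, then give an exact quickest or maxmin residual energy path.
- With high probability, the same bound holds for each point of the time–energy Pareto front.
- The bound is optimal up to logarithms for oracle algorithms, and a reduction from clique detection matches its exponents.

**Abstract**

The standard exact algorithms for the quickest path problem and its energy-constrained variants spend one path computation on each distinct capacity, which takes quadratic time on a network with $m$ arcs. This paper shows that random noise in the capacities alone removes a factor of about $\sqrt m$. The topology, delays, energy rates and node powers are arbitrary and fixed in advance. The capacities are independent, and the law of each is at most $\phi$ times a common probability measure. We prove that a deterministic bisection algorithm then finds the exact optimum with $O(\sqrt{m\phi}\log^4 m)$ path computations, in expectation and with high probability. With high probability, the same number suffices for each non-dominated point of the bi-objective problem in transmission time and residual energy. Both results follow from a theorem on all combinatorial objectives that are monotone in a bottleneck value. For a fixed number $d$ of independently perturbed bottlenecks, the number of subproblems falls from $m^d$ to $(m\phi)^{d/2}$, up to logarithms, and no oracle algorithm does better by more than logarithmic factors. For the path problems, the time $m^{3/2}\phi^{1/2}$ is essentially optimal among combinatorial algorithms under the combinatorial 4-clique hypothesis.

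*Keywords:* networks; quickest path; energy constraint; bottleneck objective; smoothed analysis

## 1. Introduction

A message sent along a path is held up by the delays of all the arcs and by the capacity of the narrowest one. Let $\mathcal G=[\mathcal N,\mathcal A]$ be a directed network with $n$ nodes, $m$ arcs, an origin $s$ and a destination $t$. Each arc $e$ has a capacity $c(e)>0$ and a delay $l(e)\geqslant0$. Sending $\sigma$ data units along an $s-t$ path $P$ takes time

$$T_\sigma(P)=l(P)+\frac{\sigma}{c(P)},\qquad l(P)=\sum_{e\in P}l(e),\qquad c(P)=\min_{e\in P}c(e).$$

The quickest path problem (QPP) of Moore [16] and Chen and Chin [5] is to minimize $T_\sigma(P)$.

Calvete, del-Pozo and Iranzo [3, 4] added energy to this model. The tail of arc $e$ has a power $b(e)$, shared by all arcs with that tail, and spends $\omega(e)\geqslant0$ per unit of time while sending along $e$. The least energy left at a sender is

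$$R_\sigma(P)=\min_{e\in P}\Big\{b(e)-\omega(e)\frac{\sigma}{c(P)}\Big\},$$

and $P$ is feasible if $R_\sigma(P)\geqslant0$. Three problems are studied in [4]:

- the mm-EPP, which maximizes $R_\sigma$ over the feasible paths;
- the REQPP, which minimizes $T_\sigma$ subject to $R_\sigma\geqslant R$ for a given $R\geqslant0$ (the case $R=0$ is the problem of [3]);
- the msmm-EQPP, which asks for the Pareto front of the feasible paths when $T_\sigma$ is minimized and $R_\sigma$ is maximized.

Let $r\leqslant m$ be the number of distinct capacities. The algorithms for the QPP in [5, 13, 19, 20] all have the time bound $O(r(m+n\log n))$, that is, one shortest path computation per capacity. The same bound is obtained in [4] for the mm-EPP and the REQPP, and $O(rm(m+n\log n))$ for the msmm-EQPP. The factor $r$ limits what can be solved. One family of bi-objective instances with $r=1000$ had to be left out of the experiments in [4], although the fronts that were computed averaged fewer than six points. It is also hard to avoid. The optimal value is not unimodal in the transmission rate, and under energy constraints the subnetworks usable at successive rates are not even nested.

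We show that a small random perturbation of the capacities is enough to replace $r$ by roughly $\sqrt m$, on every network. Call a family of real random variables *$\phi$-smooth* if they are independent and there is a probability measure $\mu$ such that each of them falls in any Borel set $A$ with probability at most $\phi\mu(A)$. Two examples are the following.

- Independent capacities with a common distribution, discrete or continuous, are 1-smooth.
- Take arbitrary nominal capacities in $[c_{\min},c_{\max}]$ and add independent Gaussian errors of standard deviation $\eta$ to their logarithms. Integrating the upper envelope of the densities gives $\phi=1+\ln(c_{\max}/c_{\min})/(\eta\sqrt{2\pi})$.

Suppose that the capacities are $\phi$-smooth and that all other data are fixed before they are drawn. We solve the QPP, the mm-EPP and the REQPP exactly in time

$$O\big(\sqrt{m\phi}\,(m+n\log n)\log^4m\big),\tag{1}$$

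in expectation and with high probability (Theorem 6). With high probability, (1) also bounds the time per non-dominated point of the msmm-EQPP (Theorem 8). To our knowledge, no bound $O(m^{2-\varepsilon})$ was known for the QPP on arbitrary sparse networks, even with independent uniform capacities. The algorithms are deterministic, always correct, and do not know $\phi$ or $\mu$. For the single-objective problems they keep the known worst-case bound but do not improve it.

The underlying result, Theorem 4, uses no property of paths. It holds for every combinatorial objective that is monotone in a bottleneck value, and it extends to several independent bottlenecks. A whole range of rates can be discarded with one optimistic subproblem, unless the few arcs whose capacities lie in that range change the answer to a monotone question. An estimate of Hellinger distances shows that this is rare for questions fixed in advance. The difficulty is that our question involves the optimal value, which depends on all the capacities. We deal with this by proving an exponential tail bound that survives conditioning on each candidate for the optimum.

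The input model comes from the smoothed analysis of Spielman and Teng [22]. It is the bounded-density model of Beier and Vöcking [2], taken relative to a reference measure as in online learning [7]. A different smoothed model for dynamic graphs is studied in [15]. Bisecting thresholds and pruning with monotone bounds is a known device. Hansknecht et al. [8] use it for robust shortest paths, and Luo et al. [11] for a ratio objective with two bottlenecks. Both report experimental gains, but their running-time guarantees remain those of enumeration. Our contribution is the probabilistic bound and its tightness. Lemma 2 is a relative of the classical $O(\sqrt m)$ bound on the total influence of a monotone Boolean function [17], and the restart argument in Lemma 3 is in the spirit of Khas'minskii's lemma [10]. The reduction in Section 6.2 adapts to noisy capacities a construction of Saha et al. [21] for incremental shortest paths.

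Section 2 sets up the general problem, and Section 3 gives the algorithm and the main theorem. Sections 4 and 5 treat the single-objective and bi-objective path problems. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Preliminaries

Let $E$ be a set of $m\geqslant2$ elements and $\mathcal P$ a family of nonempty subsets of $E$. Each element has a real value $x_e$, and $x(P)=\max_{e\in P}x_e$. An objective is a function $g(P,x)$ that is nondecreasing in $x$ for each $P\in\mathcal P$. Its values are real numbers, or tuples of real numbers ordered lexicographically, together with a largest value $\infty$. The *monotone bottleneck problem* is

$$\text{MBP}:\qquad v^*=\min_{P\in\mathcal P}\ g(P,x(P)).$$

All functions are assumed to be Borel measurable, and operations on real numbers have unit cost.

The objective is accessed through an oracle. Given a number $x$ and a set $S\subseteq E$, the oracle returns

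$$H(x,S)=\min\{g(P,x):P\in\mathcal P,\ P\subseteq S\}$$

and a minimizer, where $\min\emptyset=\infty$. The function $H$ is nondecreasing in $x$ and nonincreasing in $S$.

Let $S(z)=\{e:x_e\leqslant z\}$. The distinct values $z_1<\dots<z_r$ of the $x_e$ are called *thresholds*. We have

$$v^*=\min_{j=1,\dots,r}H(z_j,S(z_j)).\tag{2}$$

Indeed, $P\subseteq S(z_j)$ implies $g(P,z_j)\geqslant g(P,x(P))$, with equality when $z_j=x(P)$. Evaluating every term of (2) is the usual threshold method.

We may assume that

$$g(P,x)=g(P',x')\neq\infty\quad\Longrightarrow\quad x=x'.\tag{3}$$

To arrange this, replace each finite value $g(P,x)$ by the pair $(g(P,x),x)$. This preserves monotonicity and the work of the oracle, and an optimal solution for the new objective is optimal for the old one.

A finite set $C\subset\mathbb R$ is a *certificate* if $H(z,S(z'))\geqslant v^*$ for all thresholds $z\leqslant z'$ such that $[z,z']\cap C=\emptyset$.

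Finally, let $Y$ be a sum of independent variables with values in $[0,1]$, and let $\mathbb EY\leqslant3$. Since $4^y\leqslant1+3y$ on $[0,1]$, we have $\mathbb E\,4^Y\leqslant\exp(9)<2^{13}$. Hence

$$\Pr(Y\geqslant\beta)\leqslant2^{-\beta}\qquad\text{for }\beta\geqslant13.\tag{4}$$

## 3. The monotone bottleneck problem

Define the *key* of a range of indices $[i,j]$ as $H(z_i,S(z_j))$. It costs one oracle call, and it is a lower bound on every term of (2) with index in $[i,j]$.

**The algorithm MBA**

*Step 0.* Sort the thresholds. Set $\mathcal L=\{[1,r]\}$ and compute the key of $[1,r]$.

*Step 1.* Remove from $\mathcal L$ a range $[i,j]$ with minimum key. If the key is $\infty$, stop and report $v^*=\infty$. If $i=j$, stop and return a minimizer for $H(z_i,S(z_i))$.

*Step 2.* Let $k=\lfloor(i+j)/2\rfloor$. Add $[i,k]$ and $[k+1,j]$ to $\mathcal L$, compute their keys, and go to Step 1.

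**Lemma 1.** *The algorithm MBA solves the MBP with at most $2r$ oracle calls. If $C$ is any certificate, it makes at most $2+2(|C|+1)\lceil\log_2r\rceil$ calls.*

*Proof.* At the start of Step 1, the ranges in $\mathcal L$ partition $\{1,\dots,r\}$. By (2), the minimum key is therefore at most $v^*$. If it is $\infty$, then $v^*=\infty$. If it belongs to $[i,i]$, the returned set satisfies $g(P,x(P))\leqslant g(P,z_i)\leqslant v^*$ and is optimal. There are at most $r-1$ splits. Each uses two calls, and there is one initial call and at most one final call.

Let $z^*$ be a threshold attaining (2), and consider a range $[i,j]$ that is split. Its key is finite and at most $v^*$. If the key is less than $v^*$, then $[z_i,z_j]$ meets $C$. If it equals $v^*$, then $z_i=z^*$ by (3). Ranges produced by the same number of halvings have disjoint intervals $[z_i,z_j]$, so at most $|C|+1$ of them are split. Splits occur at no more than $\lceil\log_2r\rceil$ depths. □

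It remains to show that a small certificate exists. Let $y_e$, $e\in E$, be real random variables, and put $U(a)=\{e:y_e\leqslant a\}$. Take points $a_0<\dots<a_L$ and families $\mathcal U_1,\dots,\mathcal U_L$ of subsets of $E$, each closed under taking supersets. Call the index $k$ a *crossing* if

$$U(a_{k-1})\notin\mathcal U_k\qquad\text{and}\qquad U(a_k)\in\mathcal U_k,$$

and let $X$ be the number of crossings. No relation among the families is required.

**Lemma 2.** *Suppose that the $y_e$ are independent and the families are fixed. Let $\delta_e\in[1/m,1]$ satisfy $\Pr(a_{k-1}<y_e\leqslant a_k)\leqslant\delta_e$ for every $k$. Then*

$$\mathbb EX\leqslant\Big(2L(1+\ln m)\sum_{e\in E}\delta_e\Big)^{1/2}.$$

*Proof.* Let $p_{e,k}=\Pr(y_e\leqslant a_k)$ and

$$h_{e,k}=\big(\sqrt{p_{e,k}}-\sqrt{p_{e,k-1}}\big)^2+\big(\sqrt{1-p_{e,k}}-\sqrt{1-p_{e,k-1}}\big)^2.$$

Let $\pi_k$ be the law of $U(a_k)$. By independence,

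$$\sum_{S\subseteq E}\sqrt{\pi_k(S)\pi_{k-1}(S)}=\prod_e\Big(1-\frac{h_{e,k}}2\Big)\geqslant1-\frac12\sum_eh_{e,k}.$$

Since $U(a_{k-1})\subseteq U(a_k)$ and $\mathcal U_k$ is closed under supersets, $k$ is a crossing with probability $\pi_k(\mathcal U_k)-\pi_{k-1}(\mathcal U_k)$. By the Cauchy–Schwarz inequality, this is at most

$$\frac12\sum_S|\pi_k(S)-\pi_{k-1}(S)|\leqslant\Big(\sum_S\big(\sqrt{\pi_k(S)}-\sqrt{\pi_{k-1}(S)}\big)^2\Big)^{1/2}\leqslant\Big(\sum_eh_{e,k}\Big)^{1/2}.\tag{5}$$

If $0\leqslant p<p'\leqslant p+\delta$, then

$$\big(\sqrt{p'}-\sqrt p\big)^2\leqslant\frac{(p'-p)^2}{p'}\leqslant(p'-p)\min\{1,\delta/p'\}\leqslant\int_p^{p'}\min\{1,\delta/w\}\,dw.$$

Apply this to the monotone sequences $(p_{e,k})_k$ and $(1-p_{e,k})_k$. It gives

$$\sum_kh_{e,k}\leqslant2\int_0^1\min\{1,\delta_e/w\}\,dw=2\delta_e\big(1+\ln(1/\delta_e)\big)\leqslant2\delta_e(1+\ln m).$$

Summing (5) over $k$ and using Cauchy–Schwarz again yields $\mathbb EX\leqslant(L\sum_{e,k}h_{e,k})^{1/2}$, and the lemma follows. □

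The next lemma allows the families to depend on part of the random data, and it bounds the tail of $X$.

**Lemma 3.** *Let the $y_e$ be independent with values in $(0,1)$. Suppose that at most two are constant and that the others have densities bounded by $\phi\geqslant1$. Fix $a^*\in(0,1)$ and an integer $1\leqslant L\leqslant m\phi$, and let $a_k=k/L$. Let $\mathcal U_1,\dots,\mathcal U_L$ be determined by the random set $U(a^*)$. Then, for every integer $\beta\geqslant13$,*

$$\Pr(X\geqslant\beta B)\leqslant(L+2)2^{-\beta},\qquad\text{where }B=\Big\lceil\sqrt{8(\beta+2)(1+\ln m)\,m\phi}\Big\rceil.$$

*Proof.* For $k=0,\dots,L$, let $\mathcal I_k$ be the $\sigma$-algebra generated by $U(a^*),U(a_0),\dots,U(a_k)$. It determines all the families and all the crossings up to index $k$. Each atom of $\mathcal I_k$ confines each $y_e$ to an interval, separately for each $e$. Thus the $y_e$ remain independent given $\mathcal I_k$.

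We first control the effect of this conditioning on the densities. The points $a_k$ and $a^*$ divide $(0,1]$ into at most three intervals, closed on the right. For a nonconstant $y_e$, let $w_{e,k}$ be the mass that its unconditional law gives to the interval in which it falls. Put $\psi_{e,k}=\min\{m,1/w_{e,k}\}$. Each interval contributes at most 1 to the expectation of $1/w_{e,k}$, so $\mathbb E\psi_{e,k}\leqslant3$. For a constant $y_e$, put $\psi_{e,k}=m$.

Call $k$ *good* if $\sum_e\psi_{e,k}\leqslant(\beta+2)m$. This event belongs to $\mathcal I_k$. Applying (4) to the variables $\psi_{e,k}/m$ of the nonconstant elements shows that $k$ fails to be good with probability at most $2^{-\beta}$.

Set $\delta_e=\min\{1,\phi\psi_{e,k}/L\}$. Since $\psi_{e,k}\geqslant1$ and $L\leqslant m\phi$, we have $\delta_e\geqslant1/m$. We claim that, for every $j>k$,

$$\Pr(a_{j-1}<y_e\leqslant a_j\mid\mathcal I_k)\leqslant\delta_e.$$

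If $\psi_{e,k}=m$, then $\delta_e=1$. If $y_e\leqslant a_k$, the probability is zero. In the remaining case, the conditional law of $y_e$ is its original law restricted to an interval of mass $w_{e,k}$ and normalized, so its density is at most $\phi\psi_{e,k}$. This proves the claim.

Let $X_k$ be the number of crossings with index greater than $k$. If $k$ is good, Lemma 2 applied conditionally gives

$$\mathbb E(X_k\mid\mathcal I_k)\leqslant\Big(2(1+\ln m)\,\phi\sum_e\psi_{e,k}\Big)^{1/2}\leqslant\frac B2.$$

By Markov's inequality,

$$\Pr(X_k\geqslant B\mid\mathcal I_k)\leqslant\tfrac12\qquad\text{whenever }k\text{ is good}.\tag{6}$$

Let $\tau_0=0$, and let $\tau_i$ be the index of crossing number $iB$, if it exists. Let $A_i$ be the event that $\tau_0,\dots,\tau_i$ exist and are good. The event $A_i\cap\{\tau_i=k\}$ belongs to $\mathcal I_k$, and on it $A_{i+1}$ requires $X_k\geqslant B$. Hence (6) gives $\Pr(A_{i+1})\leqslant\Pr(A_i)/2$, and so $\Pr(A_\beta)\leqslant2^{-\beta}$. If $X\geqslant\beta B$, then either $A_\beta$ occurs or one of the $L+1$ indices is not good. □

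The main theorem lets the objective depend on one of the random values. This freedom is needed in Section 5.

**Theorem 4.** *Let $(x_e)_{e\in E}$ be $\phi$-smooth and let $\gamma\geqslant1$ be a constant. Suppose that $\mathcal P$ is fixed, and that $g$ is either fixed or determined by $x_f$ for one prescribed element $f$. Then the algorithm MBA makes*

$$O\big(\sqrt{m\phi}\,\log^4m\big)$$

*oracle calls with probability at least $1-m^{-\gamma}$, and also in expectation. The implied constant depends only on $\gamma$.*

*Proof.* The algorithm never makes more than $2m$ calls. We may therefore assume $\phi\leqslant m$, and the bound in expectation follows from the bound in probability. By Lemma 1, it is enough to find a certificate of size $O(\sqrt{m\phi}\log^3m)$ with probability at least $1-m^{-\gamma}$. If $g$ is fixed, choose $f$ arbitrarily.

*Change of scale.* Let $\nu_e\leqslant\phi\mu$ be the law of $x_e$, and let $Q:(0,1)\to\mathbb R$ be the nondecreasing quantile function of $\mu$. Draw independent $y_e\in(0,1)$ with densities $(d\nu_e/d\mu)\circ Q\leqslant\phi$. Then $Q(y_e)$ has law $\nu_e$, so we may take $x_e=Q(y_e)$.

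Put $F(a,S)=H(Q(a),S)$. Every $P\subseteq U(a)$ has $x(P)\leqslant Q(a)$, so

$$F(a,U(a))\geqslant v^*\qquad\text{for all }a\in(0,1).\tag{7}$$

For a threshold $z$, let $\bar y(z)$ be the largest $y_e$ with $x_e=z$. Then $Q(\bar y(z))=z$ and $U(\bar y(z))=S(z)$. By (2), $v^*$ is one of the $m$ values

$$v_e=F(y_e,U(y_e)),\qquad e\in E.$$

*Open intervals.* Let $M$ be the largest power of two not exceeding $m\phi$. For $L=1,2,4,\dots,M$, the intervals of level $L$ are $(a_{k-1},a_k]$ with $a_k=k/L$. Call such an interval *open* if $k=1$ or if

$$F(a_{k-1},U(a_k))<v^*.$$

Let $\beta=\lceil(\gamma+3)\log_2m\rceil+13$, and let $B$ be as in Lemma 3.

Fix an element $e$ and a level $L$, and condition on $y_e$ and $y_f$. The function $F$ is now fixed. Define $\mathcal U_1=\emptyset$ and

$$\mathcal U_k=\{S:F(a_{k-1},S)<v_e\},\qquad k=2,\dots,L.$$

These families are closed under supersets and are determined by $U(y_e)$. By Lemma 3 with $a^*=y_e$, they have fewer than $\beta B$ crossings, except with probability $(L+2)2^{-\beta}$. The same then holds without the conditioning. The sum of $L+2$ over the levels is at most $4M\leqslant4m^2$. Thus the bound holds for all $e$ and $L$ simultaneously, except with probability $4m^32^{-\beta}$.

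In particular it holds for an element with $v_e=v^*$. For that element, (7) shows that every open interval with $k\geqslant2$ is a crossing. Hence each level has at most $\beta B$ open intervals.

An interval of level $M$ contains at most $m\phi/M<2$ of the $y_e$ in expectation. By (4), each of these intervals contains fewer than $\beta$ of them, except with total probability $m^22^{-\beta}$. The overall failure probability is at most $5m^32^{-\beta}\leqslant m^{-\gamma}$.

*The certificate.* Let $\widetilde C$ consist of the midpoints of the open intervals of levels $L<M$, and of the points $y_e$ that lie in open intervals of level $M$. Outside the failure event,

$$|\widetilde C|\leqslant\beta B(\log_2M+\beta)=O\big(\sqrt{m\phi}\,\log^3m\big).$$

We claim that $C=Q(\widetilde C)$ is a certificate. Let $z\leqslant z'$ be thresholds with $[z,z']\cap C=\emptyset$, and put $y=\bar y(z)$ and $y'=\bar y(z')$. Since $Q$ is nondecreasing, $y\leqslant y'$ and $[y,y']$ avoids $\widetilde C$.

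Let $(a,a']$ be the smallest interval of any level that contains $[y,y']$, and suppose that it is open. If its level is $M$, then $y\in\widetilde C$. Otherwise neither of its halves contains $[y,y']$, so its midpoint lies in $[y,y']\cap\widetilde C$. Both cases are impossible. Hence the interval is not open, and

$$H(z,S(z'))=F(y,U(y'))\geqslant F(a,U(a'))\geqslant v^*.\qquad\square$$

Now let each element have $d$ values $x_e^1,\dots,x_e^d$, and let $g(P,x^1,\dots,x^d)$ be nondecreasing in each real argument. The problem with $d$ bottlenecks is to minimize $g(P,x^1(P),\dots,x^d(P))$. Its oracle minimizes $g(P,x^1,\dots,x^d)$ over $P\subseteq S$, for given $x^1,\dots,x^d$ and $S$. Enumerating the thresholds takes up to $m^d$ calls.

**Corollary 5.** *Let $d$ and $\gamma\geqslant1$ be constants, and let $\mathcal P$ and $g$ be fixed. Suppose that the $d$ families $(x^i_e)_{e\in E}$ are $\phi$-smooth and independent of one another. Then the problem with $d$ bottlenecks can be solved exactly with $O((m\phi)^{d/2}\log^{4d}m)$ oracle calls, with probability at least $1-m^{-\gamma}$.*

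*Proof.* We use induction on $d$, the case $d=1$ being Theorem 4. Run MBA on the last family with the objective $g(P,x^1(P),\dots,x^{d-1}(P),x)$. Conditioning on the first $d-1$ families shows that this run makes $O(\sqrt{m\phi}\log^4m)$ requests, except with probability $m^{-\gamma-1}$.

A request fixes the last argument at some $x^d_e$ and restricts $\mathcal P$ to the sets with $x^d(P)\leqslant x^d_{e'}$, for some $e'$. This is a problem with $d-1$ bottlenecks, whose oracle costs one call of the original oracle. Given the last family, there are at most $m^2$ such problems and they are fixed. By induction with exponent $\gamma+3$, all of them satisfy the bound for $d-1$, except with probability $m^{-\gamma-1}$. Multiplying the two bounds completes the proof. □

## 4. The quickest path problem and its energy-constrained variants

Let $E=\mathcal A$, let $\mathcal P$ be the set of $s-t$ paths, and put $x_e=\sigma/c(e)$. Then $x(P)=\sigma/c(P)$. If the capacities are $\phi$-smooth, so are the $x_e$. Writing

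$$\rho(P,x)=\min_{e\in P}\{b(e)-\omega(e)x\},$$

we have $T_\sigma(P)=l(P)+x(P)$ and $R_\sigma(P)=\rho(P,x(P))$. The function $\rho$ is nonincreasing in $x$.

**Theorem 6.** *Let the capacities be $\phi$-smooth, let all other data be fixed, and let $\gamma\geqslant1$ be a constant. The algorithm MBA solves the QPP, the REQPP and the mm-EPP in time*

$$O\big(\sqrt{m\phi}\,(m+n\log n)\log^4m\big),$$

*in expectation and with probability at least $1-m^{-\gamma}$. On every input, it uses $O(r(m+n\log n))$ time and $O(m+n)$ space.*

*Proof.* For the QPP, take $g(P,x)=l(P)+x$. The oracle computes a shortest path in the arc set $S$.

For the REQPP, take $g(P,x)=l(P)+x$ if $\rho(P,x)\geqslant R$, and $g(P,x)=\infty$ otherwise. The oracle computes a shortest path among the arcs of $S$ with $b(e)-\omega(e)x\geqslant R$.

For the mm-EPP, take $g(P,x)=-\rho(P,x)$. The oracle computes a maxmin path [18] in $S$ for the weights $b(e)-\omega(e)x$. The problem is feasible exactly when the path returned by MBA has nonnegative residual energy.

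Each objective is nondecreasing in $x$, and each oracle takes $O(m+n\log n)$ time with Fibonacci heaps [6]. Sorting the distinct thresholds and keeping $\mathcal L$ in a heap take $O(m\log(r+1))$ time. Only ranges and their keys are stored. The result follows from Lemma 1 and Theorem 4. □

**Remark 7.** The subnetworks of [3, 4] correspond to ranges with $i=j$. For a longer range, the oracle admits arcs as if the rate were the lowest in the range, and charges time and energy as if it were the highest. This restores the monotonicity that the original sequence of subnetworks lacks. Theorem 6 requires the energy rates to be fixed before the capacities are drawn. It does not cover energy rates computed from the realized capacities, as they are in the test instances of [4].

## 5. The bi-objective energy-constrained quickest path problem

As in the classical methods for bicriterion paths [9, 12], we generate the front by raising a lower bound on one objective. For $R\in\mathbb R\cup\{-\infty\}$, define

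$$g_R(P,x)=\begin{cases}\big(l(P)+x,\ -\rho(P,x)\big)&\text{if }\rho(P,x)\geqslant0\text{ and }\rho(P,x)>R,\\ \infty&\text{otherwise.}\end{cases}$$

This objective is nondecreasing in $x$ in the lexicographic order.

**The algorithm msmm-MBA**

*Step 0.* Set $R=-\infty$.

*Step 1.* Run MBA with the objective $g_R$. If the optimal value is $\infty$, stop.

*Step 2.* Output the path $P$ found, set $R=R_\sigma(P)$, and go to Step 1.

**Theorem 8.** *The algorithm msmm-MBA outputs exactly one efficient path for each of the $K$ non-dominated points of the msmm-EQPP. Let the capacities be $\phi$-smooth, let all other data be fixed, and let $\gamma\geqslant1$ be a constant. With probability at least $1-m^{-\gamma}$, every execution of Step 1 satisfies the time bound (1), and the total time is*

$$O\big((K+1)\sqrt{m\phi}\,(m+n\log n)\log^4m\big).$$

*Proof.* Let $P_1,P_2,\dots$ be the paths output. Their residual energies increase strictly, so the algorithm stops and no two of them give the same point. A feasible path dominating $P_i$ would have a smaller objective value in round $i$. Hence each $P_i$ is efficient.

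Let $P$ be any feasible path. Since the last round finds no path, there is a first $i$ with $R_\sigma(P)\leqslant R_\sigma(P_i)$. The path $P$ has a finite value in round $i$, so $T_\sigma(P)\geqslant T_\sigma(P_i)$. Thus $P$ is dominated by $P_i$ or gives the same point. This proves the first assertion.

The oracle for $g_R$ keeps the arcs of $S$ for which $b(e)-\omega(e)x$ is nonnegative and exceeds $R$. It computes the delay distances from $s$ and keeps the arcs $(u,v)$ with $\operatorname{dist}(v)=\operatorname{dist}(u)+l(u,v)<\infty$. The remaining $s-t$ paths are precisely the shortest ones, and the oracle returns a maxmin path among them. This takes $O(m+n\log n)$ time.

The successive values of $R$ depend on all the capacities. However, each is either $-\infty$ or equal to $b(e)-\omega(e)x_f$ for some arcs $e$ and $f$. Thus every objective used belongs to a list of $m^2+1$ objectives, each depending on at most one prescribed $x_f$. Apply Theorem 4 to each of them with exponent $\gamma+3$, and take a union bound. □

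For constant $\phi$ and a front with a bounded number of points, this replaces the cubic bound of [4] for $r=\Theta(m)$ by $m^{3/2}$, up to logarithms.

## 6. Lower bounds

### 6.1. Oracle algorithms

The first bound is unconditional and concerns the general problem. It shows that Theorem 4 and Corollary 5 are tight up to logarithms. When $d=\phi=1$, it uses independent uniform values.

**Theorem 9.** *Fix $d$. Let $\phi$ be a positive integer and let $m$ be a sufficiently large multiple of $d\phi$. There are $d$ independent $2\phi$-smooth families of values, $\phi$-smooth if $d=1$, with the following property. If a randomized algorithm makes at most $T$ calls and, for every objective and every valid oracle, finds an optimal solution with probability at least $1/2$, then*

$$T=\Omega\big((m\phi/\log m)^{d/2}\big).$$

*Proof.* Divide $E$ into groups $E_1,\dots,E_d$ of size $m_0=m/d$. Divide each group into $\phi$ blocks of size $q=m_0/\phi$. For $e$ in block $j$ of $E_i$, let $x_e^i$ be uniform on $((j-1)/\phi,j/\phi]$, and let the other $d-1$ values of $e$ be uniform on $[-1,0]$. The smoothness claims hold with $\mu$ uniform on $[-1,1]$, or on $[0,1]$ if $d=1$.

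Let $z^i_k$ be the $k$th smallest value $x^i_e$ in $E_i$, with $z^i_0=0$, and put $\lambda=\sqrt{q\ln m}$. We use the Dvoretzky–Kiefer–Wolfowitz inequality [14]: the empirical distribution function of $q$ independent samples from one distribution deviates somewhere from the true one by more than $\varepsilon$ with probability at most $2\exp(-2q\varepsilon^2)$. Apply it to each of the at most $m$ blocks with $\varepsilon=\lambda/q$. With probability at least $1-2/m$,

$$|m_0z^i_k-k|\leqslant\lambda\qquad\text{for all }i,k.\tag{8}$$

Let $\Delta=\lfloor2d\lambda\rfloor+1$ and $J=\lfloor m_0/\Delta\rfloor=\Omega(\sqrt{m\phi/\log m})$. Write $|\mathbf k|$ for the sum of the coordinates of a vector $\mathbf k$. For $\boldsymbol\kappa\in\{\Delta,2\Delta,\dots,J\Delta\}^d$, define

$$D_{\boldsymbol\kappa}(\mathbf k)=\begin{cases}\max\{|\mathbf k|,\ |\boldsymbol\kappa|+\Delta\}&\text{if }\mathbf k\geqslant\boldsymbol\kappa\text{ in every coordinate},\\ |\mathbf k|&\text{otherwise.}\end{cases}$$

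This function is nondecreasing. It equals $|\mathbf k|$ outside the box $\prod_i[\kappa_i,\kappa_i+\Delta)$, and the $J^d$ boxes are disjoint.

Let $\mathcal P$ contain all nonempty subsets of $E$, let $\mathbf k(P)=(|P\cap E_i|)_{i=1}^d$, and take

$$g(P,x^1,\dots,x^d)=m_0\sum_{i}\max\{x^i,0\}-D_{\boldsymbol\kappa}(\mathbf k(P)).$$

Assume (8). Every $P$ with $\mathbf k(P)$ outside the box of $\boldsymbol\kappa$ has value at least $-d\lambda$. The set formed by the $\kappa_i$ elements with smallest $x^i_e$ in each $E_i$ has value at most $d\lambda-\Delta<-d\lambda$. Hence every optimal $P$ has $\mathbf k(P)$ in that box.

On a nonempty set $S$, the oracle may return $S$ itself. Its answer is then the answer for $D(\mathbf k)=|\mathbf k|$, unless $\mathbf k(S)$ lies in the box of $\boldsymbol\kappa$. Fix the values and the random choices of the algorithm, and run it with $D(\mathbf k)=|\mathbf k|$. Its calls and its output meet at most $T+1$ boxes. For any other $\boldsymbol\kappa$, the true run is identical and, under (8), its output is not optimal. Averaging over $\boldsymbol\kappa$ shows that some objective has success probability at most $(T+1)/J^d+2/m$. □

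### 6.2. The path problems

An algorithm for the path problems need not use an oracle. The next reduction applies to all algorithms. It assumes that a uniform random number can be drawn in constant time.

**Theorem 10.** *Let $\Gamma$ be a 4-partite graph with parts of sizes $q,N,N,N$, where $1\leqslant q\leqslant N$. In $O(N^2)$ time one can build a network with $\Theta(N^2)$ arcs and $15q^2$-smooth capacities, all other data being determined by $\Gamma$, with the following property. The solution of any one of the QPP, mm-EPP, REQPP and msmm-EQPP decides whether $\Gamma$ has a 4-clique, with one-sided error at most $1/10$.*

*Proof.* Number the vertices of the first two parts $i=1,\dots,q$ and $j=1,\dots,N$. Denote the vertices of the other two parts by $v$ and $w$. Put $\sigma=1$ and $\eta=N/q$. Each arc has a nominal value $\theta_e$, and the $x_e=1/c(e)$ are independent and uniform on $[\theta_e,\theta_e+\eta]$.

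The network has nodes $s,t$ and two copies $j,j'$, $v,v'$, $w,w'$ of each vertex in the last three parts. A *plain* arc has $\theta_e=1$ and zero delay and energy rate. The edges $jv$, $vw$ and $wj$ of $\Gamma$ give plain arcs $(j,v)$, $(v',w)$ and $(w',j')$, respectively. The other edges give *timed* arcs, which have energy rate 1:

| Edge | Timed arcs | $\theta_e$ | Delay | Deadline |
|---|---|---|---|---|
| $iv$ | one arc $(v,v')$ | $12Ni$ | $3N(q-i)$ | $\theta_e+3N$ |
| $iw$ | one arc $(w,w')$ | $12Ni$ | $3N(q-i)$ | $\theta_e+3N$ |
| $ij$ | $\lceil12\eta\rceil$ arcs $(s,j)$ and $\lceil12\eta\rceil$ arcs $(j',t)$ | $12Ni+N+j$ | $3N(q-i)+\frac{N-j}2$ | $\theta_e+\frac14$ |

Give each timed arc a new tail of its own, reached from the old tail by a plain arc. The power of the new node is the deadline, and all other nodes have power 1. There are now no parallel arcs. Since $qN\lceil12\eta\rceil\leqslant13N^2$, there are $O(N^2)$ arcs, and adding a disjoint path of $N^2$ plain arcs makes their number $\Theta(N^2)$. All the $x_e$ lie in $[0,15Nq]$ and have density at most $1/\eta$, so they are $15q^2$-smooth.

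An $s-t$ path uses four timed arcs, with labels $(i_1,j_1)$, $i_2$, $i_3$ and $(i_4,j_4)$. Call it *consistent* if $i_1=i_2=i_3=i_4$ and $j_1=j_4$. A consistent path exists exactly when $\Gamma$ has a 4-clique. A path is feasible exactly when $x(P)$ exceeds none of its four deadlines. Put $T_0=12Nq+2N$.

Suppose that $i_1,\dots,i_4$ are not all equal, and let $i$ be the largest. Then $x(P)\geqslant12Ni$ and $l(P)\geqslant12N(q-i)+3N$, so $T_\sigma(P)\geqslant T_0+N$. An arc with a smaller label has deadline at most $12N(i-1)+3N$, so $P$ is infeasible.

Suppose that they all equal $i$ but $j_1\neq j_4$. Then

$$x(P)\geqslant12Ni+N+\max\{j_1,j_4\},\qquad l(P)=12N(q-i)+N-\frac{j_1+j_4}2.$$

Hence $T_\sigma(P)\geqslant T_0+\frac12$. The deadline of the arc with the smaller $j$ is exceeded, so $P$ is again infeasible.

Finally, suppose that $i,j,v,w$ form a clique. Each of the two bundles of the edge $ij$ lacks an arc with $x_e\leqslant\theta_e+\frac14$ with probability at most $(1-\frac1{4\eta})^{12\eta}\leqslant\exp(-3)<\frac1{20}$. If both bundles contain such an arc, use these two arcs in the path of the clique. Its other arcs have $x_e\leqslant12Ni+N$, so $x(P)\leqslant12Ni+N+j+\frac14$. This path is feasible and has $T_\sigma(P)\leqslant T_0+\frac14$.

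For the QPP, report a clique if the optimal value is less than $T_0+\frac12$. For the other three problems, with $R=0$ in the REQPP, report a clique if a feasible path exists. □

The combinatorial 4-clique hypothesis (see [21]) states that no combinatorial algorithm, even a randomized one, detects a 4-clique in an $N$-vertex graph in time $O(N^{4-\varepsilon})$ for any $\varepsilon>0$. As usual, "combinatorial" is an informal term that excludes algebraic methods such as fast matrix multiplication.

**Corollary 11.** *Fix $\alpha\in[0,1]$ and $\varepsilon>0$. Under the combinatorial 4-clique hypothesis, no combinatorial algorithm solves any of the four path problems in expected time $O((m^{3/2}\phi^{1/2})^{1-\varepsilon})$ on all $\phi$-smooth instances with $\phi=\Theta(m^\alpha)$.*

*Proof.* Make the input graph 4-partite by taking four copies of its vertex set. Divide the first part into $O(N/q)$ groups of size $q=\lceil N^\alpha\rceil$, padding with isolated vertices. Apply Theorem 10 to each group. In each network, $\phi=\Theta(m^\alpha)$ and $m^{3/2}\phi^{1/2}=\Theta(qN^3)$. The total expected time would be

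$$O\Big(\frac Nq\big((qN^3)^{1-\varepsilon}+N^2\big)\Big)=O(N^{4-3\varepsilon}+N^3).$$

A clique is never reported falsely, and an existing clique is detected with probability at least $9/10$. □

The corollary does not exclude algebraic improvements, which have recently refuted several hypotheses on weighted problems [1].

## 7. Conclusions

When the capacities are independent and $\phi$-smooth and the other data are fixed in advance, about $\sqrt{m\phi}$ path computations give the exact solution of the quickest path problem and of its energy-constrained variants, on every network. With high probability, the same number suffices for each point of the time–energy Pareto front. Only monotonicity in the bottleneck value is used, so the bound on oracle calls applies equally to trees, matchings and any other family of feasible sets. It is optimal up to logarithms for oracle algorithms. For combinatorial path algorithms, its exponents are optimal under the combinatorial 4-clique hypothesis.

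The results are asymptotic. We have not optimized the factor $\log^4m$ or carried out computational experiments. The correct logarithmic factor remains open, as does the case in which the energy rates depend on the realized capacities.

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.

[3] H.I. Calvete, L. del-Pozo, and J.A. Iranzo. The energy-constrained quickest path problem. *Optimization Letters*, 11:1319–1339, 2017.

[4] H.I. Calvete, L. del-Pozo, and J.A. Iranzo. Dealing with residual energy when transmitting data in energy-constrained capacitated networks. *European Journal of Operational Research*, 2018. doi:10.1016/j.ejor.2018.02.041.

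[5] Y.L. Chen and Y.H. Chin. The quickest path problem. *Computers and Operations Research*, 17(2):153–161, 1990.

[6] M.L. Fredman and R.E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *Journal of the ACM*, 34(3):596–615, 1987.

[7] N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. In *Proceedings of FOCS*, 2021.

[8] C. Hansknecht, A. Richter, and S. Stiller. Fast robust shortest path computations. In *Proceedings of ATMOS*, OASIcs, article 5, 2018.

[9] P. Hansen. Bicriterion path problems. In *Multiple Criteria Decision Making: Theory and Applications*, pages 109–127. Springer, 1980.

[10] R.Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4:309–318, 1959.

[11] J. Luo, Z. Shen, Y. Zhang, and S. Zhong. Scalable exact path selection via structure-aware search for virtual payment channels. In *Proceedings of ICPP*, 2026. arXiv:2608.22276.

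[12] E.Q.V. Martins. On a special class of bicriterion path problems. *European Journal of Operational Research*, 17:85–94, 1984.

[13] E.Q.V. Martins and J.L.E. Santos. An algorithm for the quickest path problem. *Operations Research Letters*, 20(4):195–198, 1997.

[14] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

[15] U. Meir and A. Paz. Smoothed analysis of dynamic graph algorithms. arXiv:2502.13007, 2025.

[16] M.H. Moore. On the fastest route for convoy-type traffic in flowrate-constrained networks. *Transportation Science*, 10(2):113–124, 1976.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] M. Pollack. The maximum capacity through a network. *Operations Research*, 8(5):733–736, 1960.

[19] J.B. Rosen, S.Z. Sun, and G.L. Xue. Algorithms for the quickest path problem and the enumeration of quickest paths. *Computers and Operations Research*, 18(6):579–584, 1991.

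[20] A. Sedeño-Noda and J.D. González-Barrera. Fast and fine quickest path algorithm. *European Journal of Operational Research*, 238(2):596–606, 2014.

[21] B. Saha, V. Vassilevska Williams, Y. Xu, and C. Ye. Fine-grained optimality of partially dynamic shortest paths and more. arXiv:2407.09651, 2024.

[22] D.A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.
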